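# Newton Sketches without a Hessian Square Root: Tight Bounds on Products and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Newton sketch with $O(k/\epsilon^2)$ rows preserves a Hessian to relative error $\epsilon$ on any fixed $k$-dimensional subspace without being told the subspace. It requires a square root of the Hessian. Singh, Tankariya and Yamada proposed to obtain a Newton-sketch guarantee from a Nyström approximation, which uses only Hessian columns. We determine what this guarantee costs when only Hessian–vector products are available. Let the dimension be $d$, the condition number at most $\kappa\ge2$, and $\epsilon$ below an absolute constant. With unrestricted adaptivity, $\Theta(\min\{d,\,k\sqrt\kappa/\epsilon^2\})$ products are necessary and sufficient. With $r$ rounds of products and $d\ge k\kappa^7/\epsilon^2$, the number is $\Theta(k(\sqrt\kappa+\kappa/r)/\epsilon^2)$. If the output must be positive semidefinite, a dimension-independent number of products becomes possible at $\Theta(\sqrt\kappa\log(1/\epsilon))$ rounds and not before. In particular, every one-round Nyström approximation needs $\Omega(d)$ products in the worst case, however it is sampled, truncated, rescaled or regularized, even for $k=1$ and $\kappa=2$. The lower bounds hold for all randomized algorithms that output a matrix.

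## 1 Introduction

Consider the problem
$$\min_{w\in\mathcal L} f(w),$$
where $f$ is a smooth, strongly convex function on $\mathbb R^d$, such as a regularized empirical risk, and $\mathcal L$ is a constraint set. First-order methods have cheap iterations but slow down when the Hessian $H=\nabla^2f(w)$ is ill-conditioned. Newton's method avoids this slowdown at the cost of forming $H$.

The Newton sketch [2, 3] replaces $H=X^\top X$ by $X^\top S^\top SX$ for a random matrix $S$. The number of rows of $S$ is governed by the Gaussian width of the tangent cone of $\mathcal L$. For a $k$-dimensional subspace it is $O(k/\epsilon^2)$. It depends on neither the dimension nor the condition number, and $S$ is drawn without reference to $\mathcal L$. However, the factor $X$ must be available, whereas automatic differentiation supplies products $Hv$.

Singh, Tankariya and Yamada [1] use a regularized Nyström approximation formed from $m\ll d$ Hessian columns. They observe that it has the algebraic form of a Newton sketch, and in their Theorem 2 they adopt the Gaussian-width condition of [2] for $m$. This raises the question of how much of the Newton-sketch guarantee survives without a square root.

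We show that the guarantee fails for sampled columns, and we find the best guarantee that any use of Hessian–vector products can provide on subspaces.

**Contribution:** For $\kappa\ge2$ and $\epsilon$ below an absolute constant, we prove the following about sketches formed without knowledge of the subspace.

- We give an unbiased sketch that uses $O(k(\sqrt\kappa+\kappa/r)/\epsilon^2)$ products in $r$ rounds.
- We prove matching lower bounds. For unrestricted rounds, the complexity is $\Theta(\min\{d,k\sqrt\kappa/\epsilon^2\})$ in every dimension. For $d\ge k\kappa^7/\epsilon^2$, our sketch is optimal up to a constant factor for every $r$.
- We show that a positive semidefinite (PSD) sketch of dimension-independent cost exists with $\sqrt\kappa\log(1/\epsilon)$ rounds, but not with one sixteenth as many. With one round, a PSD sketch needs $\Omega(d)$ products.

## 2 Proposed method

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\lambda=1/\kappa$. A symmetric matrix $H$ is *admissible* if $\lambda I\preceq H\preceq I$.

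### 2.1 Sketching from Hessian–vector products

**Definition 1 (Sketching method).** A method with $m$ products and $r$ rounds is a randomized algorithm that submits at most $m$ vectors $v$ in at most $r$ batches, receives the products $Hv$, and outputs a symmetric matrix $\hat H$. Each batch may depend on all earlier answers. The method is a *$(k,\epsilon)$-sketch* if, for every admissible $H$ and every subspace $\mathcal L$ of dimension at most $k$, with probability at least $2/3$,
$$|v^\top(\hat H-H)v|\le\epsilon\,v^\top Hv\qquad\text{for all }v\in\mathcal L. \tag{1}$$
The method knows $d,k,\kappa,\epsilon$, but not $\mathcal L$. It is a *PSD sketch* if $\hat H\succeq0$ always.

The rank of $\hat H$ and the amount of computation are unrestricted.

Our construction writes $H$ as a sum of squares plus a small remainder. Put $Y_0=H$ and $Y_{j+1}=4Y_j(I-Y_j)$. Then $Y_j$ is a polynomial of degree $2^j$ in $H$, and $0\preceq Y_j\preceq I$. Iterating $Y_j=Y_j^2+Y_{j+1}/4$ gives
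$$H=\sum_{j<J}4^{-j}Y_j^2+4^{-J}Y_J. \tag{2}$$

> **Algorithm 1: Root-free Newton sketch**
>
> 1. Set $J=\lfloor\log_2\min\{r,\sqrt\kappa\}\rfloor$ and $N=\lceil C(1+\kappa4^{-J})k/\epsilon^2\rceil$.
> 2. For $i=1,\dots,N$, draw independent $g_{i0},\dots,g_{iJ}\sim\mathcal N(0,I_d)$ and compute
> $$z_i=\sum_{j<J}2^{-j}Y_jg_{ij},\qquad a_i=z_i+2^{-J}Y_Jg_{iJ},\qquad b_i=z_i+2^{-J}g_{iJ}.$$
> 3. Return $\hat H=\frac1{2N}\sum_i(a_ib_i^\top+b_ia_i^\top)$.

By (2), $\mathbb E\hat H=H$. The output may be indefinite, but it is positive definite on $\mathcal L$ whenever (1) holds.

**Computational complexity:** Each vector $Y_jg_{ij}$ takes $2^j$ sequential products, and these vectors can be computed in parallel. Algorithm 1 therefore uses $2^J\le r$ rounds and fewer than
$$2^{J+1}N=O\big(k(\sqrt\kappa+\kappa/r)/\epsilon^2\big)$$
products.

### 2.2 Relation to the Newton step and the Nyström approximation

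Condition (1) is the condition that a Newton-like step needs. Let $f$ be quadratic with Hessian $H$, and let $V$ be an orthonormal basis of $\mathcal L$. For $w\in\mathcal L$, the sketched step is
$$w_+=w-V(V^\top\hat HV)^{-1}V^\top\nabla f(w).$$
Its error map is self-adjoint in the $H$-inner product. Its eigenvalues are $1-1/\theta$, where $\theta$ ranges over the eigenvalues of $(V^\top HV)^{-1}V^\top\hat HV$.

Hence (1) gives contraction by $\epsilon/(1-\epsilon)$ in the $H$-norm. Conversely, contraction by $\epsilon\le1/2$ from every starting point, in any norm, implies (1) with $2\epsilon$.

The update of [1] corresponds to
$$\hat H=\eta^{-1}\big(HW(W^\top HW)_j^\dagger W^\top H+\rho I\big). \tag{3}$$
Here $W$ selects $m$ columns, the subscript $j$ denotes rank truncation, $\eta>0$ is the step size, and $\rho>0$ is the regularizer. This is a one-round method with PSD output.

## 3 Theoretical Analysis

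All proofs are in Appendix A.

### 3.1 Assumptions and Lemmas

**Assumption 1.** We have $\kappa\ge2$, $1\le k\le d$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le e^{-16}$ is a sufficiently small absolute constant.

We use two observations without further comment. First, every sketch has $m\ge1$, because no output satisfies (1) on a given line for both $I$ and $I/2$. Second, a sketch in dimension $d$ gives one in every dimension $D\le d$: run it on $H\oplus I$ and keep the leading block. This preserves $m$, $r$ and positive semidefiniteness.

The first lemma is a standard concentration bound.

**Lemma 1.** Let $(a_i,b_i)_{i\le N}$ be independent copies of a centered, jointly Gaussian pair with $\operatorname{Cov}a\preceq A$ and $\operatorname{Cov}b\preceq\sigma^2A$, where $\sigma\ge1$. Let $\dim\mathcal L\le k$ and $0<\eta\le1$. If $N\ge C\sigma^2\eta^{-2}(k+\log(1/\delta))$, then with probability at least $1-\delta$,
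$$\Big|v^\top\Big(\frac1N\sum_ia_ib_i^\top-\mathbb E\,ab^\top\Big)v\Big|\le\eta\,v^\top Av\qquad\text{for all }v\in\mathcal L.$$

The next lemma converts (1) into bounds on bias and variance.

**Lemma 2.** Fix an admissible $H$ and a matrix $F\succeq0$, and let $\hat H$ be the output of a $(k,\epsilon)$-sketch. Put $A=F^{1/2}(\hat H-H)F^{1/2}$ and $\Sigma=F^{1/2}HF^{1/2}$. With probability at least $0.65$,
$$(\operatorname{tr}A)^2+(k+1)\|A\|_F^2\le C\epsilon^2\big[(\operatorname{tr}\Sigma)^2+(k+1)\|\Sigma\|_F^2\big].$$

Write $\mathcal W(D,\ell)$ for the law of $XX^\top$, where $X$ is a standard Gaussian $D\times(D+\ell)$ matrix. The distributional part of the following lemma is due to [7, Lemma 3.4]; see also [8, Proposition 3].

**Lemma 3.** Let an algorithm make $m<D$ adaptive products with $G\sim\mathcal W(D,\ell)$ and output a symmetric $\hat G$. There are independent symmetric matrices $\hat S$ and $S\sim\mathcal W(D-m,\ell)$ such that
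$$\|G^{-1}(\hat G-G)G^{-1}\|_F\ge\|S^{-1}(\hat S-S)S^{-1}\|_F.$$

To count products and rounds simultaneously, we record what an algorithm has seen as a space of vector-valued polynomials.

**Definition 2 (Query space).** Let $\mathcal U_0=\mathbb R^m$ be the constants in $\mathbb R[x]^m$. For $t=1,\dots,m$, let $\mathcal U_t=\mathcal U_{t-1}+\mathbb R\,xp_t$, where $p_t\in\mathcal U_{t-1}$ and $\deg p_t<r$. We call $\mathcal U=\mathcal U_m$ a *query space of depth $r$*. It has dimension at most $2m$.

**Lemma 4.** Let $H_0$ be a fixed symmetric $D\times D$ matrix with $D\ge4m$, and let $O$ be Haar orthogonal. Run a method with $m$ products and $r$ rounds on $O^\top H_0O$, and put $\tilde H=O\hat HO^\top$. On an enlarged probability space there is a $\sigma$-field $\mathcal G$, together with a standard Gaussian $\Gamma\in\mathbb R^{D\times m}$ and a query space $\mathcal U$ of depth $r$, both $\mathcal G$-measurable, with the following property.

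Define $\iota(\sum_jp^{(j)}x^j)=\sum_jH_0^j\Gamma p^{(j)}$. Let $\Pi$ be the orthogonal projector onto $U=\iota(\mathcal U)$, and let $\Pi^\perp=I-\Pi$. For each $\mathcal G$-measurable symmetric $M$, with probability at least $0.99$,
$$|\operatorname{tr}((M-\bar M)\tilde H)|\le\frac{C\|M\|\,\|\hat H\|_F}{\sqrt D},\qquad \bar M:=\Pi M\Pi+\frac{\operatorname{tr}(\Pi^\perp M)}{\operatorname{tr}\Pi^\perp}\,\Pi^\perp. \tag{4}$$

If $P_\xi$ is the spectral projector of $H_0$ for an eigenvalue $\xi$ of multiplicity $n$, then
$$\iota(p)^\top P_\xi\,\iota(p')=n\,p(\xi)^\top(I+\Theta_\xi)\,p'(\xi),\qquad\Theta_\xi:=\tfrac1n\Gamma^\top P_\xi\Gamma-I. \tag{5}$$
By Lemma 1, $\|\Theta_\xi\|\le\eta$ with probability at least $1-\delta$ once $n\ge C\eta^{-2}(m+\log(1/\delta))$.

The last lemma says that a query space cannot concentrate near the bottom of the spectrum. Its bound does not grow with the depth. Equip $\mathbb R[x]^m$ with the Hilbert norm
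$$\|p\|_\mu^2=\frac2\pi\int_0^\pi\big\|p(\sin^2\tfrac t2)\big\|^2\cos^2\tfrac t2\,dt.$$

**Lemma 5.** Every query space $\mathcal U$ is invariant under $\partial p=(p(x)-p(\lambda))/(x-\lambda)$. If $(u_i)$ is a $\mu$-orthonormal basis of $\mathcal U$, then
$$\sum_i\|u_i(x)\|^2\le\frac{2m}{1-x}\qquad(0\le x<1).$$

### 3.2 Upper bounds

**Theorem 1.** Under Assumption 1, the following hold.

(a) Algorithm 1 is a $(k,\epsilon)$-sketch with $O(k(\sqrt\kappa+\kappa/r)/\epsilon^2)$ products and $r$ rounds.

(b) With unrestricted rounds, there is a PSD $(k,\epsilon)$-sketch with $O(k\sqrt\kappa/\epsilon^2)$ products.

(c) With at most $\sqrt\kappa\log(1/\epsilon)$ rounds, there is a PSD $(k,\epsilon)$-sketch with $O(k\sqrt\kappa\log(1/\epsilon)/\epsilon^2)$ products.

Part (c) is the familiar approach of approximating $H^{1/2}$ by a polynomial, included for comparison with Theorem 4. In addition, $d$ products recover $H$ in one round.

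### 3.3 Lower bounds

**Theorem 2.** Under Assumption 1, every $(k,\epsilon)$-sketch, with any number of rounds, has
$$m\ge c\min\{d,\ k\sqrt\kappa/\epsilon^2\}.$$

**Theorem 3.** Under Assumption 1, if $d\ge k\kappa^7/\epsilon^2$, every $(k,\epsilon)$-sketch with $r$ rounds has
$$m\ge c\,\frac{k}{\epsilon^2}\Big(\sqrt\kappa+\frac\kappa r\Big).$$

Thus, in high dimension, the lack of a square root costs a factor of order $\kappa$ with one round. The factor falls to $\sqrt\kappa$ at $\sqrt\kappa$ rounds, and further rounds do not reduce it.

**Theorem 4.** Under Assumption 1, let $1\le r\le\frac1{16}\sqrt\kappa\log(1/\epsilon)$ and $d\ge Cr^2\kappa^2/\epsilon^2$. Every PSD $(1,\epsilon)$-sketch with $r$ rounds has
$$m\ge c\,\epsilon d/r.$$

Together with Theorem 1(a), this shows that a sketch with few rounds and dimension-independent cost must be allowed to be indefinite.

### 3.4 Consequences for the Nyström approximation

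**Corollary 1.** Under Assumption 1, the following hold in every dimension, already for $k=1$ and $\kappa=2$.

(a) Every one-round PSD sketch has $m\ge cd$. This covers (3) with any random test matrix $W$, and with $j$, $\eta$, $\rho$ chosen after seeing $HW$.

(b) Every sketch that reads only columns of $H$ has $m\ge d/3$, even if it is adaptive and its output is indefinite.

With the Gaussian width normalized as in [2], the hypothesis of [1, Theorem 2] requires $m\gtrsim d$ for an unconstrained problem. For the constrained step on a line with $\kappa=2$, that theorem would give contraction by $\epsilon$ from $O(\epsilon^{-2})$ columns. Corollary 1 and Section 2.2 exclude this. The analysis of Nyström-SVRG in [1] does not rely on that theorem.

## 4 Related work

**Newton-sketch and Nyström methods:** The sketches of [2, 3] assume access to a Hessian factor. Nyström guarantees [4, 5] are informative when the spectrum decays, which we do not assume. Andoni et al. [6] study sketches of quadratic forms that succeed for each fixed vector. They measure storage, whereas we count products.

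**Polynomial methods:** One can simulate a Gaussian sketch by approximating $H^{1/2}g$ with a Krylov method [13, 14], as in Theorem 1(c). Theorem 1(a) removes the logarithmic factor and works with any number of rounds. For $J=0$, Algorithm 1 symmetrizes the estimator $Hgg^\top$ that underlies diagonal estimation [15]. Identity (2) is a matrix form of the classical series $\sin^2\phi=\sum_{j\ge0}4^{-j}\sin^4(2^j\phi)$. Theorem 1(b) allocates samples in the manner of multilevel Monte Carlo, as was done for trace estimation in [16].

**Matrix–vector lower bounds:** The Wishart method comes from Braverman et al. [7]. As in [7] and Amsel et al. [8], we choose the dimension of the hard instance so that it suffices to exclude a constant fraction of it as the number of products.

Chewi et al. [9] reduce adaptive algorithms to block Krylov methods. Dereziński, Epperly and Meyer [10] use this reduction to prove an $\Omega(\sqrt\kappa\log(1/\epsilon))$ bound for positive definite linear systems. Lemma 4 is a version of the deferred-rotation argument found in [9, 11, 12]. Zhou and Suzuki [12] also bound a spectral quadratic form uniformly over a Krylov space, as we do for Theorem 4.

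These reductions yield lower bounds through the polynomial degree. Theorem 3 needs a bound on the total number of products at a given depth, which Definition 2 and Lemma 5 supply. To our knowledge, the bounds in Theorems 2–4 are new.

## 5 Conclusion

We determined, up to constant factors, how many Hessian–vector products are needed to reproduce the subspace guarantee of the Newton sketch. A one-round Nyström matrix cannot provide this guarantee with $o(d)$ products, while an indefinite one-round sketch can do so with $O(k\kappa/\epsilon^2)$.

The bounds concern a matrix formed without knowledge of the subspace. They do not restrict methods, such as Newton-CG, that choose their products using the gradient or the constraint set. We have not optimized the constants, and the trade-off with rounds remains open in part of the range $d<k\kappa^7/\epsilon^2$.

## A Proofs

### A.1 Proof of Lemma 1

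If $v^\top Av=1$, then $(v^\top a)(v^\top b)$ has subexponential norm at most $C\sigma$. By Bernstein's inequality [17, Theorem 2.8.1], its empirical mean deviates by more than $\eta/2$ with probability at most $2e^{-cN\eta^2/\sigma^2}$.

Vectors in $\ker A$ are almost surely orthogonal to $a$ and $b$, so we may work in $\mathcal L$ modulo $\ker A$. The $A$-unit sphere there has a $1/4$-net of size at most $9^k$. The maximum absolute value of a quadratic form on the sphere is at most twice its maximum on the net. A union bound finishes the proof. ∎

### A.2 Proof of Lemma 2

Let $Z$ be an independent standard Gaussian $d\times k$ matrix, and take $\mathcal L=\operatorname{range}(F^{1/2}Z)$. The conditional probability of (1) given $\hat H$ has mean at least $2/3$. It is therefore at least $0.02$ with probability at least $0.65$. Fix such an $\hat H$.

When (1) holds, both matrices $\epsilon Z^\top\Sigma Z\pm Z^\top AZ$ are PSD. Their product has nonnegative trace, so $\|Z^\top AZ\|_F\le\epsilon\|Z^\top\Sigma Z\|_F$. By Markov's inequality,
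$$\mathbb P_Z\big(\|Z^\top AZ\|_F^2\le100\,\epsilon^2\,\mathbb E\|Z^\top\Sigma Z\|_F^2\big)\ge0.01.$$
The Carbery–Wright inequality [18] states that a nonzero polynomial $Q$ of degree at most four in Gaussian variables satisfies $\mathbb P(|Q|\le t\,\mathbb E|Q|)\le Ct^{1/4}$. Hence
$$\mathbb E_Z\|Z^\top AZ\|_F^2\le C\epsilon^2\,\mathbb E\|Z^\top\Sigma Z\|_F^2.$$
Finally, every symmetric $A$ satisfies $\mathbb E\|Z^\top AZ\|_F^2=k[(\operatorname{tr}A)^2+(k+1)\|A\|_F^2]$. ∎

### A.3 Proof of Lemma 3

We may assume that the queries are the orthonormal columns of a $D\times m$ matrix $W$. Let $Q$ be an orthonormal basis of their complement, chosen as a function of the transcript. Set
$$T=Q-W(W^\top GW)^{-1}W^\top GQ,\qquad S=Q^\top GT.$$
Thus $S$ is the Schur complement of the queried block.

For $m=1$, it has law $\mathcal W(D-1,\ell)$ and is independent of the queried column [19, Theorem 3.2.10]. Given the past, each later query reveals exactly one column of the current Schur complement in a suitable basis. By induction and rotation invariance, $S\sim\mathcal W(D-m,\ell)$ is independent of the transcript and of the algorithm's random seed.

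The matrix $T$ is determined by the transcript, so $\hat S=T^\top\hat GT$ is independent of $S$. From $W^\top GT=0$ we get $GT=QS$. Hence $G^{-1}Q=TS^{-1}$ and $T^\top GT=S$, and therefore
$$Q^\top G^{-1}(\hat G-G)G^{-1}Q=S^{-1}(\hat S-S)S^{-1}.$$
Compression by $Q$ does not increase the Frobenius norm. ∎

### A.4 Proof of Lemma 4

Condition on the random seed, and pad with zero queries so that there are exactly $m$. We reveal $O$ gradually. At each stage it is known on a subspace $U'$ with image $U$, and it is conditionally uniform among the orthogonal extensions. Revealing $Ov$ or $O^\top v$, for a vector $v$ determined by the past, preserves this property.

In each round, first process the queries $v_t$ of that round in order.

- If $v_t\notin U'$, the image of its normalized component orthogonal to $U'$ is uniform on the sphere of $U^\perp$. Reveal it. Multiplying it by an independent $\chi$-distributed radius and adding an independent Gaussian component in $U$ gives a vector $g_t$ that is standard Gaussian given the past.
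- If $v_t\in U'$, draw $g_t$ independently and reveal $O^\top g_t$.

In both cases $U$ becomes $U+\mathbb Rg_t$ and contains $Ov_t$. Then reveal the answers $O^\top(H_0Ov_t)$ for that round, which adds the vectors $H_0Ov_t$ to $U$.

The matrix $\Gamma=[g_1,\dots,g_m]$ is standard Gaussian. By induction, $Ov_t=\iota(p_t)$, where $p_t$ is a constant plus a combination of the polynomials $xp_s$ from earlier rounds. In round $j$ we thus have $\deg p_t<j$. These polynomials define a query space $\mathcal U$ of depth $r$, and the final $U$ equals $\iota(\mathcal U)$. Let $\mathcal G$ record everything revealed. It determines $\hat H$.

Given $\mathcal G$, we have $\tilde H=(I\oplus R)H'(I\oplus R)^\top$ on $U\oplus U^\perp$. Here $H'$ is fixed, $\|H'\|_F=\|\hat H\|_F$, and $R$ is Haar in dimension $N\ge D/2$. Index the blocks by $1,2$, and let a superscript $\circ$ denote the traceless part. Then
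$$\operatorname{tr}((M-\bar M)\tilde H)=2\operatorname{tr}(RH'_{21}M_{12})+\operatorname{tr}(M_{22}^\circ RH_{22}'^{\,\circ}R^\top).$$
By Schur orthogonality, the two terms have second moments
$$\frac{4\|H'_{21}M_{12}\|_F^2}{N}\qquad\text{and}\qquad\frac{2\|M_{22}^\circ\|_F^2\,\|H_{22}'^{\,\circ}\|_F^2}{(N-1)(N+2)}.$$
Both are at most $C\|M\|^2\|\hat H\|_F^2/D$. Chebyshev's inequality gives (4). ∎

### A.5 Proof of Lemma 5

The first claim follows by induction from $\partial(xp)=p+\lambda\,\partial p$.

For the second, write $x=\sin^2(t/2)$ and $\phi_j(x)=\cos((j+\frac12)t)/\cos(t/2)$. These are the orthonormal polynomials for $\mu$, and
$$(2-4x)\phi_j=\phi_{j+1}+\phi_{j-1},\qquad\phi_{-1}=\phi_0.$$
Identify a vector polynomial with its coefficient sequence in this basis. Multiplication by $2-4x$ becomes $\mathsf S+\mathsf S^*+\mathsf P$, where $\mathsf S$ is the forward shift and $\mathsf P$ projects onto the constants.

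We claim that each $\mathcal U_t$ is invariant under $\mathsf S^*$. This is clear for $t=0$. If it holds for $t-1$, then $p_t$, $\mathsf S^*p_t$ and $\mathsf Pp_t$ lie in $\mathcal U_{t-1}$, so $\mathcal U_t=\mathcal U_{t-1}+\mathbb R\,\mathsf Sp_t$. The claim follows from $\mathsf S^*\mathsf Sp_t=p_t$.

The restriction $B$ of $\mathsf S^*$ to $\mathcal U$ is nilpotent, so $\operatorname{tr}B^h=0$ for $h\ge1$. Write $u_i=\sum_ju_{ij}\phi_j$ and $\gamma_i(z)=\sum_ju_{ij}z^j$. For $|z|=1$,
$$\sum_i\|\gamma_i(z)\|^2=\sum_{h\in\mathbb Z}z^h\sum_i\langle B^{|h|}u_i,u_i\rangle_\mu=\dim\mathcal U\le2m.$$
The result follows from $u_i(x)=\operatorname{Re}\big(e^{\mathrm it/2}\gamma_i(e^{\mathrm it})\big)/\cos(t/2)$ and $\cos^2(t/2)=1-x$. ∎

### A.6 Proof of Theorem 1

**(a)** By (2) and $Y_J^2\preceq Y_J$,
$$\mathbb E\,a_ib_i^\top=H,\qquad\operatorname{Cov}a_i\preceq H,\qquad\operatorname{Cov}b_i\preceq H+4^{-J}I\preceq(1+\kappa4^{-J})H.$$
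Apply Lemma 1 with $A=H$. The products were counted in Section 2.1.

**(b)** Let $J=\lfloor\log_2\sqrt\kappa\rfloor$, and let $J'$ be minimal with $4^{-J'}\le\epsilon\lambda/2$. Use (2) with $J'$ in place of $J$ and discard the remainder, which is at most $\epsilon H/2$. We estimate the other terms by sample covariances, using Lemma 1 with $a=b$, and return their sum.

Estimate $\sum_{j<J}4^{-j}Y_j^2$ from $O(k/\epsilon^2)$ vectors $z_i$, to relative accuracy $\epsilon/4$ on $\mathcal L$, with failure probability $1/10$.

For $j=J+i<J'$ with $i\ge0$, we have $4^{-j}Y_j^2\preceq4^{1-i}H$ and $4^i<8/\epsilon$. Estimate this term from $O((k+i)4^{-i}/\epsilon^2)$ vectors $2^{-j}Y_jg$, to relative accuracy $2^i\epsilon/32$, with failure probability $2^{-i}/10$. Its error on $\mathcal L$ is then at most $2^{-i}\epsilon H/8$.

The errors sum to at most $\epsilon H$, and the failure probabilities to at most $3/10$. The number of products is
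$$O\Big(2^J\epsilon^{-2}\sum_{i\ge0}2^{-i}(k+i)\Big)=O(k\sqrt\kappa/\epsilon^2).$$

**(c)** Let $s=\lfloor\sqrt\kappa\log(1/\epsilon)\rfloor$, let $T_s$ be the Chebyshev polynomial of degree $s$, and put
$$h(x)=\frac{1+\lambda-2x}{1-\lambda},\qquad\rho_t(x)=\frac{T_s(h(x))}{T_s(h(-t^2))}.$$
On $[\lambda,1]$ we have $|\rho_t|\le2e^{-2s\sqrt\lambda}\le\epsilon/10$. Hence
$$\psi(x)=\frac{2x}{\pi}\int_0^\infty\frac{1-\rho_t(x)}{x+t^2}\,dt$$
is a polynomial of degree at most $s$ with $|\psi(x)/\sqrt x-1|\le\epsilon/10$ on that interval. By Lemma 1, the sample covariance of $O(k/\epsilon^2)$ vectors $\psi(H)g$ is a $(k,\epsilon)$-sketch. ∎

### A.7 Proof of Theorem 2

We use two facts about Gaussian matrices.

- There are constants $0<a_1<a_2$ such that, for $j\le N/2$, the $j$-th smallest eigenvalue of a $\mathcal W(N,0)$ matrix lies in $[a_1j^2/N,\ a_2j^2/N]$ with probability at least $1-Ce^{-cj}$ [20].
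- Let $\ell_0$ be a large constant, $\ell_0\le\ell\le D$ and $G\sim\mathcal W(D,\ell)$. With probability at least $0.98$,
$$\frac{\ell^2}{60D}I\preceq G\preceq9D\,I,\qquad\operatorname{tr}G^{-1}\le\frac{100D}{\ell-1}. \tag{6}$$
This follows from [21, Proposition 10.4], the standard bound on the largest singular value, and $\mathbb E\operatorname{tr}G^{-1}=D/(\ell-1)$.

*Parameters.* Fix an integer $K$ with $a_1K^2\ge8a_2$. Put $K'=4(K+2)$ and $\kappa_0=(24K')^2$.

We may assume $\kappa\ge\kappa_0$. Indeed, running a sketch for $\kappa\ge2$ on $(I+H)/2$ and returning $2\hat H-I$ gives a $(k,2\kappa_0\epsilon)$-sketch for condition number $\kappa_0$. We may also assume $d\ge K'\ell_0$, since otherwise $m\ge1$ suffices.

For a small constant $c_2$, set
$$\ell=\big\lfloor\min\{c_2k/\epsilon^2,\ d/K'\}\big\rfloor,\qquad D=\min\{d,\ \lfloor\ell\sqrt\kappa/24\rfloor\}.$$
For small $\epsilon_0$ we have $\ell\ge\ell_0$, $D\ge K'\ell$ and $D\ge c\min\{d,k\sqrt\kappa/\epsilon^2\}$. Suppose that $m\le D/2$.

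*What the sketch achieves.* Draw $G\sim\mathcal W(D,\ell)$, run the sketch on $H=G/(9D)$, and put $\hat G=9D\hat H$. When (6) holds, $H$ is admissible and $\|G^{-1}\|_F^2\le\|G^{-1}\|\operatorname{tr}G^{-1}\le CD^2/\ell^3$. Apply Lemma 2 with $F=H^{-2}$, followed by Lemma 3. With probability at least $0.98\cdot0.65>0.63$,
$$\Phi:=\|S^{-1}(\hat S-S)S^{-1}\|_F^2\le C\epsilon^2\Big(\frac\ell k+1\Big)\frac{D^2}{\ell^3}\le C(c_2+\epsilon^2)\frac{D^2}{\ell^3}. \tag{7}$$

*Why this is impossible.* Let $N=D-m$, and let $\sigma_1\le\dots\le\sigma_N$ be the eigenvalues of $S$. The matrix $S$ is a $\mathcal W(N,0)$ matrix plus a PSD matrix of rank $\ell$. By interlacing and the first fact, with probability at least $0.99$,
$$\sigma_\ell\le\frac{4a_2\ell^2}N,\qquad\sigma_{K\ell}\ge\frac{a_1K^2\ell^2}N\ge2\sigma_\ell,\qquad\sigma_{(K+1)\ell}\le\frac{a_2(K+2)^2\ell^2}N.$$
Condition on such eigenvalues and on $\hat S$. The eigenvector matrix $R=[u_1,\dots,u_N]$ is Haar. With $\beta_i=u_i^\top\hat Su_i$,
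$$\Phi(R)\ge\sum_i(\beta_i-\sigma_i)^2/\sigma_i^4.$$
Obtain $R'$ by exchanging columns $i$ and $K\ell+i$ for every $i\le\ell$. Then
$$\Phi(R)+\Phi(R')\ge\sum_{i\le\ell}\frac{(\beta_i-\sigma_i)^2+(\beta_i-\sigma_{K\ell+i})^2}{\sigma_{K\ell+i}^4}\ge\frac{\ell}{8\sigma_{(K+1)\ell}^2}\ge2c_1\frac{D^2}{\ell^3},$$
where $c_1>0$ does not depend on $c_2$.

Since $R'$ is also Haar, $\mathbb P(\Phi<c_1D^2/\ell^3)\le0.51$. This contradicts (7) when $c_2$ and then $\epsilon_0$ are small enough. Hence $m>D/2$. ∎

### A.8 Proof of Theorem 3

For $r>\sqrt\kappa/20$, the claim follows from Theorem 2. Assume $r\le\sqrt\kappa/20$, and put $q=k/\epsilon^2$. Suppose that a sketch exists with $m=\lfloor c_0q\kappa/r\rfloor$. Here $c_0$ is a small constant, and $\epsilon_0$ is small enough that $c_0q\ge1$. The constants $C$ below do not depend on $c_0$.

*Step 1: the instance.* For $i=1,\dots,r$, set
$$t_i=\frac{(2i-1)\pi}{2r+1},\qquad y_i=\sin^2\frac{t_i}2,\qquad\omega_i=\frac{4\cos^2(t_i/2)}{2r+1},\qquad\nu_i=\frac{\lambda\,\omega_i}{r\,(y_i-\lambda)^2}.$$
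The identity $\sum_i\cos(ht_i)=-(-1)^h/2$, valid for $1\le h\le2r$, shows that $\phi_0,\dots,\phi_{r-1}$ are orthonormal for the weights $\omega_i$. Thus
$$\|p\|_\mu^2=\sum_i\omega_i\|p(y_i)\|^2\qquad(\deg p<r). \tag{8}$$
We have $y_i\ge(2i-1)^2/(2r+1)^2\ge44\lambda$ and $16/(27r^3)\le\omega_i\le4/(2r+1)$. Hence $\sum_i\omega_i/y_i\le15r$, and
$$\sum_i\nu_iy_i\le16\lambda,\qquad\sum_i\nu_i\le1,\qquad\nu_i\ge\frac{\lambda}{2r^4}. \tag{9}$$

Let $H_0$ have eigenvalues $\lambda,2\lambda,y_1,\dots,y_r$, each with multiplicity $n=\lceil q\kappa^{13/2}\rceil$. Its dimension is $D=(r+2)n\le q\kappa^7\le d$. Use the setting of Lemma 4, and write
$$E=\tilde H-H_0,\qquad F=P_\lambda+P_{2\lambda}+\sum_i\nu_iP_{y_i},\qquad\Delta=P_{2\lambda}-P_\lambda.$$

Given $O$, apply Lemma 2 to the rotated versions of $F$ and $F+\Delta$. In both cases $\operatorname{tr}\Sigma\le20n\lambda$ and $\|\Sigma\|_F^2\le(\operatorname{tr}\Sigma)^2/n$, and $n>k$. So with probability at least $0.3$,
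$$|\operatorname{tr}(\Delta E)|\le C\epsilon n\lambda,\qquad\|F^{1/2}EF^{1/2}\|_F\le Cn\lambda/\sqrt q. \tag{10}$$
By (9), this event also gives
$$\|\hat H\|_F\le\sqrt D+\|E\|_F\le Cnr^4/\sqrt q. \tag{11}$$
With probability at least $0.99$, all the matrices in (5) satisfy $\|\Theta_\xi\|\le\sqrt\lambda$. We assume this in Step 2.

*Step 2: the method can barely separate $\lambda$ from $2\lambda$.* Equip $\mathcal U$ with the Hilbert norm
$$\|p\|_*^2=\|p(\lambda)\|^2+\|p(2\lambda)\|^2+\sum_i\nu_i\|p(y_i)\|^2.$$
This is a norm because $\deg p\le r$. The evaluation maps $e_1p=p(\lambda)$ and $e_2p=p(2\lambda)$ are contractions. By (8) and (9),
$$\frac\lambda r\|\partial p\|_\mu^2=\sum_i\nu_i\|p(y_i)-p(\lambda)\|^2\le2\|p\|_*^2.$$
By Lemma 5, $\partial$ maps $\mathcal U$ into itself, and evaluation at $2\lambda$ on $(\mathcal U,\|\cdot\|_\mu)$ has squared Frobenius norm at most $4m$. Since $e_2p-e_1p=\lambda(\partial p)(2\lambda)$, on $(\mathcal U,\|\cdot\|_*)$ we obtain
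$$\|e_2-e_1\|_F^2\le\lambda^2\cdot\frac{2r}\lambda\cdot4m=8mr\lambda.$$

By (5), the form $\iota(p)^\top\Delta\,\iota(p')/n$ is represented by $e_2^*(I+\Theta_{2\lambda})e_2-e_1^*(I+\Theta_\lambda)e_1$. Its Frobenius norm is at most
$$2\|e_2-e_1\|_F+2\sqrt{m\lambda}\le8\sqrt{mr\lambda}.$$
Also $\iota(p)^\top F\iota(p)\ge\frac n2\|p\|_*^2$. Let the columns of $B$ form a $\mathcal G$-measurable basis of $U$ with $B^\top FB=I$. It follows that
$$\|B^\top\Delta B\|_F\le16\sqrt{mr\lambda}\le16\sqrt{c_0q}. \tag{12}$$

*Step 3: a test matrix that vanishes on $U$.* Define
$$\Psi=F^{1/2}B\,(B^\top\Delta B)\,B^\top F^{1/2},\qquad M=\Delta-F^{1/2}\Psi F^{1/2}.$$
Then $B^\top MB=0$, so $\Pi M\Pi=0$. The matrix $\Psi$ has rank at most $2m$, and $\|\Psi\|_F=\|B^\top\Delta B\|_F$. Moreover $\|\Psi\|\le1$, because $-F\preceq\Delta\preceq F$. Since $F\preceq I$ and $\operatorname{tr}\Delta=0$,
$$\|M\|\le2,\qquad|\operatorname{tr}M|\le2m,\qquad\operatorname{tr}(MH_0)\ge n\lambda-2m\ge n\lambda/2.$$

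With positive probability, (4), (10), (11) and (12) hold together. As $\|\bar M\|_F\le2m/\sqrt{D/2}$, bounds (4) and (11) give
$$|\operatorname{tr}(M\tilde H)|\le\frac{Cm\|\hat H\|_F}{\sqrt D}\le Cc_0\,n\,r^{5/2}\kappa^{-9/4}\le Cc_0\,n\lambda.$$
Bounds (10) and (12) give
$$|\operatorname{tr}(ME)|\le|\operatorname{tr}(\Delta E)|+\|\Psi\|_F\|F^{1/2}EF^{1/2}\|_F\le C(\epsilon+\sqrt{c_0})\,n\lambda.$$
Since $H_0=\tilde H-E$, we conclude that $1/2\le C(c_0+\sqrt{c_0}+\epsilon)$. This is false for small $c_0$ and $\epsilon_0$. ∎

### A.9 Proof of Theorem 4

The idea is that few rounds cannot exclude a fictitious eigenvalue at $-\lambda$, where a PSD output must have the wrong sign.

*Step 1: extrapolation.* Let $P$ be a real polynomial of degree at most $2r$ with $|P(x)|\le x$ on $[\lambda,1]$. Put $x(s)=(\lambda-s^2)/(1-s^2)$, which maps the imaginary axis into $[\lambda,1]$. The rational function
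$$\frac{P(x(s))}{x(s)}\Big(\frac{1-s}{1+s}\Big)^{2r}\frac{s-\sqrt\lambda}{s+\sqrt\lambda}$$
is analytic and bounded in the right half-plane, with modulus at most one on the boundary. Its modulus is therefore at most one at $s_1=\sqrt{2\lambda/(1+\lambda)}$, where $x(s_1)=-\lambda$.

For $\lambda\le1/2$,
$$\frac{s_1+\sqrt\lambda}{s_1-\sqrt\lambda}\le14,\qquad\log\frac{1+s_1}{1-s_1}\le4\sqrt\lambda.$$
Thus $|P(-\lambda)|\le14\lambda e^{8r\sqrt\lambda}\le\lambda\beta$, where $\beta=14/\sqrt\epsilon$.

For the norm $\max_{[\lambda,1]}|P(x)|/x$, the dual unit ball is the convex hull of the functionals $P\mapsto\pm P(\xi)/\xi$. By Carathéodory's theorem, there are $L\le2r+2$ distinct points $\xi_a\in[\lambda,1]$ and real weights $w_a$ such that
$$\sum_aw_aP(\xi_a)=P(-\lambda)\quad(\deg P\le2r),\qquad\sum_a|w_a|\xi_a\le\lambda\beta. \tag{13}$$
In particular, $\sum_aw_a=1$, $\sum_aw_a\xi_a=-\lambda$ and $\sum_a|w_a|\le\beta$.

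*Step 2: the instance.* Suppose that $m\le c\epsilon d/r$ for a small $c$. Let $H_0$ have the eigenvalues $\xi_a$, each with multiplicity $n=\lfloor d/L\rfloor$, and put $D=nL$. By choosing the constants in the theorem, we can ensure, for any prescribed constant $C_1$,
$$n\ge C_1\big(m/\epsilon+L\kappa^2/\epsilon^2\big). \tag{14}$$
Use the setting of Lemma 4, with
$$M=\sum_a\Big(w_a+\frac{|w_a|}{2\beta}\Big)P_{\xi_a}.$$
Then $\|M\|\le2\beta$, $\operatorname{tr}M\ge n$ and $\operatorname{tr}(MH_0)\le-n\lambda/2$.

By (14), with probability at least $0.99$, every $\|\Theta_{\xi_a}\|$ is at most $1/(4\beta)$. On this event, (5) and (13) give, for all $p\in\mathcal U$,
$$\iota(p)^\top M\iota(p)\ge n\sum_aw_a\|p(\xi_a)\|^2=n\|p(-\lambda)\|^2\ge0.$$
Also $\operatorname{tr}(\Pi^\perp M)\ge n-4\beta m\ge0$. Hence $\bar M\succeq0$, and so $\operatorname{tr}(\bar M\tilde H)\ge0$.

*Step 3: the contradiction.* Let $M_\pm$ be the positive and negative parts of $M$, and put $F_\pm=M_\pm+(\lambda/L)I$. Then $F_+-F_-=M$ and $\operatorname{tr}((F_++F_-)H_0)\le4\beta n\lambda$. Apply Lemma 2 with $k=1$ to the rotated versions of both matrices. With probability at least $0.3$,
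$$\sum_\pm\big|\operatorname{tr}\big(F_\pm(\tilde H-H_0)\big)\big|\le C\epsilon\beta n\lambda\le n\lambda/4.$$
On this event,
$$\operatorname{tr}(M\tilde H)\le-n\lambda/4,\qquad\operatorname{tr}((F_++F_-)\tilde H)\le5\beta n\lambda.$$
Since $\tilde H\succeq0$, the second bound gives $\|\hat H\|_F\le\operatorname{tr}\tilde H\le3\beta D$.

With positive probability, this event, the event of Step 2 and (4) all hold. Then
$$\frac{n\lambda}4\le\operatorname{tr}((\bar M-M)\tilde H)\le C\beta^2\sqrt{nL}.$$
This says $n\le CL\kappa^2/\epsilon^2$, which contradicts (14) for large $C_1$. ∎

### A.10 Proof of Corollary 1

**(a)** Any such sketch is a PSD $(1,\epsilon_0)$-sketch for $\kappa=2$. Since $\epsilon_0\le e^{-16}$, Theorem 4 applies with $r=1$ when $d$ exceeds an absolute constant. For smaller $d$, use $m\ge1$.

**(b)** Run the method with the same seed on $I/2$ and on $(I+e_je_j^\top)/2$, and take $\mathcal L=\mathbb Re_j$. Both runs satisfy (1) with probability at least $1/3$. Their outputs then differ, because $(1+\epsilon)/2<1-\epsilon$. This can happen only if the run on $I/2$ reads column $j$. Each column is therefore read with probability at least $1/3$, and summing over $j$ gives $m\ge d/3$. ∎
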